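# Sharp Limits of Robust Item Parameter Estimation under Ability-Dependent Guessing in Item Response Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators in item response theory (IRT) reduce the bias caused by guessing. This study determines how much of that bias can be removed. We consider the one-parameter logistic model with standard normal ability and $J\ge15$ distinct, bounded, non-clustered difficulties. At each ability level, at most a fraction $\epsilon\le1/2$ of respondents guess. Each has a personal guessing rate of at most $s$, which may depend arbitrarily on ability, and a guess succeeds with a common probability $r\in(0,1)$. We prove that differences between difficulties are identified exactly, even when $r$ is unknown. Their common location is not, and the smallest attainable worst-case asymptotic bias has exact order
$$\frac{\epsilon\,\rho^J}{\log J},\qquad \rho=\frac{1-\sqrt{1-s}}{1+\sqrt{1-s}}.$$
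For long tests with equally spaced difficulties, the divergence-based estimators of Itaya and Hayashi (2025) have worst-case asymptotic error at least of order $\epsilon/J$, for every hyperparameter in $[0,1]$. For known $r$, large $J$, and $I\ge(\log J)^2$ respondents, we construct an estimator with error $O(I^{-1/2}+\epsilon e^{-cJ})$ when $s<1$, and we determine the minimax rate when $s=1$.

## 1 Introduction

Item calibration presumes that responses reflect the trait being measured. In practice, some respondents answer part of a test at random, and weaker respondents may do so more often. Such guessing distorts marginal maximum likelihood estimation (MMLE), and a larger sample does not remove the distortion.

One approach is to downweight suspicious responses. Hong and Cheng (2019) derived weights from person-fit statistics. Itaya and Hayashi (2025) used density power divergence (DPD) and $\gamma$-divergence, and proved consistency for the root of a population estimating equation. Under guessing, this root need not be the true parameter. In their experiment with ability-dependent guessing (their Table 4), no method attained a root-mean-square error (RMSE) below 0.133, whereas MMLE attained 0.057–0.082 at the same sample sizes without guessing. Welz (2024) bounded the maximum bias of a class of estimators for categorical data under arbitrary contamination. These results leave open whether the error due to guessing belongs to the estimators or to the problem.

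Another line of research builds guessing into the model, through person parameters (Strandmark & Linn, 1987) or a parametric dependence on ability (San Martín et al., 2006). Identification is then delicate. For item-specific guessing, Maris and Bechger (2009) found a nontrivial reparametrization that preserves the response probabilities, and San Martín et al. (2013) gave identifying restrictions. To our knowledge, the optimal bias has not been determined for person-specific guessing with unrestricted dependence on ability.

In this study, we determine its order and construct guessing mechanisms that force it. Several ideas have precedents:

- Eliminating the latent variables by exact moment identities follows Rasch (1960) and Bonhomme (2012).
- Exponentially narrow identified sets occur for average effects in panel models (Chernozhukov et al., 2013; Davezies et al., 2021).
- The duality between Chebyshev approximation and moment matching is standard (e.g., Wu & Yang, 2019).
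- The term $\epsilon/\sqrt{\log(e+I\epsilon^2)}$ in Theorem 3.2, and the construction behind it, come from Gaussian mean estimation under realizable contamination (Ma et al., 2024; Diakonikolas et al., 2026; Verchand et al., 2026). There, the Gaussian variable is observed directly unless it is missing. Here it is latent, guessers are unlabeled, and all difficulties are unknown.

The rest of this section specifies the model. Section 2 establishes the exact order of the unavoidable bias. Section 3 constructs estimators and bounds the minimax risk. Section 4 compares the divergence-based estimators with the optimum, and Section 5 concludes.

### 1.1 IRT Model with Guessing

In the one-parameter logistic model (1PLM),
$$P_j(\theta)=\frac{x}{x+\tau_j},\qquad x=e^{D\theta},\quad \tau_j=e^{Db_j},\quad D=1.702,$$
and $Q_j=1-P_j$. Each respondent has an ability $\theta$ and a guessing rate $R\in[0,1]$. Their joint law $G$ is called the *mechanism*, and $\theta$ has the standard normal density $f$. Put $W=1-R$. Given $(\theta,R)$, the responses are independent with
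$$\Pr(u_j=1\mid\theta,R)=WP_j(\theta)+Rr,\qquad 0<r<1.$$
We observe $I$ independent response patterns from the resulting law $p_{\mathbf b,G,r}$.

For $0<\epsilon\le1/2$ and $0<s\le1$, define
$$\mathcal G(\epsilon,s)=\{G: R\le s,\ \Pr(R>0\mid\theta)\le\epsilon\ \text{a.s.}\},\qquad \mathcal G_0=\{G:\mathbb ER\le1/2\}.$$
Thus $\epsilon$ and $s$ bound what Itaya and Hayashi call prevalence and severity. Their Scenario 1 lies in $\mathcal G(\epsilon,s)\subset\mathcal G_0$, and their Scenario 2 lies in $\mathcal G_0$.

Fix $B\ge3$ and $0<\eta\le1/4$. For $J\ge15$, let $\mathcal B_J$ be the set of $\mathbf b\in[-B,B]^J$ with distinct entries such that no closed interval of length $\eta$ contains more than $J/8$ of them. This set contains the equally spaced design on $[-2,2]$ and its shifts by at most one.

Positive constants $c,C,J_0$ may change between lines. They may depend on $B,\eta,r,s$, but not on $I,J,\epsilon$. We write $\Pi_S(x)=\prod_{j\in S}(x+\tau_j)$, and $\Pi$ when $S$ contains all items.

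Our starting point is that, for $v_j=u_j-r$,
$$\mathbb E\Big[\prod_{j\in S}v_j\,\Big|\,\theta,R\Big]=W^{|S|}\prod_{j\in S}z_j,\qquad z_j=P_j-r=\frac{(1-r)x-r\tau_j}{x+\tau_j},\tag{1.1}$$
and
$$P_j-P_l=\frac{(\tau_l-\tau_j)x}{(x+\tau_j)(x+\tau_l)}.\tag{1.2}$$
The expectations of the products in (1.1) determine the response law.

## 2 Limits of Robust Estimation

### 2.1 Identification of Difficulty Differences

We first show that the pairwise tables of six items determine their difficulty differences in a stable way.

**Lemma 2.1.** *Fix $r$. Let $\mathbf b,\mathbf b'\in[-B,B]^6$, with $|b_j-b_l|\ge\eta/4$ for $j\ne l$, and let $G,G'\in\mathcal G_0$. Suppose that all moments $\mathbb Eu_j$ and $\mathbb Eu_ju_l$ differ by at most $\delta$ between the two models. Then $|(b_j-b_l)-(b'_j-b'_l)|\le C\delta$ for all $j,l$.*

*Proof.* We may assume that $\delta$ is small. For every mechanism in $\mathcal G_0$, we have $\Pr(W\ge1/4)\ge1/3$, and hence
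$$\Pr(W\ge1/4,\ |\theta|\le2)\ge1/4.\tag{2.1}$$

*Step 1: order.* By (1.2) and (2.1),
$$c\le\frac{\mathbb Eu_j-\mathbb Eu_l}{b_l-b_j}\le C.\tag{2.2}$$
Thus $\mathbf b'$ has the same order as $\mathbf b$, and its entries are separated by a constant.

*Step 2: cross-ratios.* Put $t_j=(1,\tau_j)^\top$, and define the $2\times2$ matrix $U$ by
$$U(1,\tau)^\top=\big((\tau_1-\tau)(\tau_3-\tau_2),\ (\tau_2-\tau)(\tau_3-\tau_1)\big)^\top.$$
Both $U$ and $U^{-1}$ are bounded. For $j>3$, (1.2) gives
$$\mathbb E\begin{pmatrix}(u_j-u_1)(u_2-u_3)\\(u_j-u_2)(u_1-u_3)\end{pmatrix}=\mathbb E\Big[\frac{W^2x^2}{\Pi_{\{1,2,3,j\}}}\Big]\,Ut_j,$$
where the scalar factor lies in $[c,C]$. For $j=1,2,3$, both $Ut_j$ and $U't'_j$ are multiples of $(0,1)^\top$, $(1,0)^\top$, and $(1,1)^\top$, respectively. Therefore, with $M=U^{-1}U'$,
$$t_j=\lambda_jMt'_j+O(\delta),\qquad c\le|\lambda_j|\le C.\tag{2.3}$$

*Step 3: $M$ is nearly diagonal.* Let $a_r=((1-r)x,-r)^\top$ and $y=(x,1)^\top$. For four distinct items $S=\{j,k,l,m\}$,
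$$\mathbb E[v_k(u_j-u_l)]=\det(t_j,t_l)\,t_k^\top N_St_m,\qquad N_S=\mathbb E\Big[\frac{W^2x}{\Pi_S}\,a_ry^\top\Big].\tag{2.4}$$
Let $k$ range over two elements of $S$ and $m$ over the other two. Each pair gives a well-conditioned basis of $\mathbb R^2$, so (2.3) and (2.4) imply
$$N'_S=\kappa_SM^\top N_SM+O(\delta),\qquad \kappa_S=\det M\prod_{j\in S}\lambda_j.$$
The matrix $K_r=\begin{pmatrix}0&r\\1-r&0\end{pmatrix}$ satisfies $a_r^\top K_ry=0$. Hence $\langle K_r,N'_S\rangle=0$ in the Frobenius inner product. Writing $h(x)=a_r^\top MK_rM^\top y$, we obtain
$$\mathbb E[W^2x\,h(x)/\Pi_S]=O(\delta).$$
The polynomial $h$ has degree at most two, with coefficient $(1-r)M_{11}M_{12}$ at $x^2$ and constant term $-rM_{21}M_{22}$.

The three choices of $S$ containing $\{4,5,6\}$ give a well-conditioned basis $\Pi/\Pi_S$ of the quadratics. Expanding $h$ in this basis yields
$$\mathbb E[W^2x\,h(x)^2/\Pi]\le C\delta\|h\|,$$
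where $\|h\|$ is the norm of its coefficients. The left side is at least $c\|h\|^2$. This follows from (2.1), since $\Pr(|h(x)|\le\zeta\|h\|)\to0$ as $\zeta\to0$, uniformly over nonzero quadratics.

Thus $M_{11}M_{12}$ and $M_{21}M_{22}$ are $O(\delta)$. Since $M$ and $M^{-1}$ are bounded, $M$ is within $O(\delta)$ of a diagonal or an antidiagonal matrix. In the latter case, $\tau_j=\kappa/\tau'_j+O(\delta)$ for some $\kappa>0$, contradicting Step 1. Hence $\tau_j=\kappa\tau'_j+O(\delta)$. ∎

For exact identification, $r$ need not be known.

**Lemma 2.2.** *Let $\mathbf b,\mathbf b'\in\mathcal B_J$, $G,G'\in\mathcal G(1/2,1)$, and $r,r'\in(0,1)$. If $p_{\mathbf b,G,r}=p_{\mathbf b',G',r'}$, then $\mathbf b-\mathbf b'$ is a constant vector. Moreover, either $r=r'$, or $R\in\{0,1\}$ almost surely under both mechanisms.*

*Proof.* Steps 1 and 2 do not involve $r$. With $\delta=0$, they give a common order and $t_j=\lambda_jMt'_j$ for all $j$.

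For a four-item set $S$, define a random matrix $\hat N_S$ by the four equations
$$\det(t'_j,t'_l)\,t_k'^\top\hat N_St'_m=(u_k-r')(u_j-u_l),$$
with $k,m$ ranging as in Step 3. Put $X_S=\langle K_{r'},\hat N_S\rangle$. Under the primed model, $\mathbb E[X_S\mid\theta,R]=0$. Under the unprimed model,
$$\mathbb E[u_k-r'\mid\theta,R]=\frac{t_k^\top(a_{r'}-Ra_r)}{x+\tau_k},$$
so that
$$\mathbb E[X_S\mid\theta,R]=\frac{\kappa_SWx\,\tilde h}{\Pi_S},\qquad \tilde h=(a_{r'}-Ra_r)^\top MK_{r'}M^\top y.$$
For disjoint $S,S'$, conditional independence gives
$$0=\mathbb E[X_SX_{S'}]=\kappa_S\kappa_{S'}\,\mathbb E[W^2x^2\tilde h^2/\Pi_{S\cup S'}].$$
Thus $W\tilde h=0$ almost surely.

The event $R=0$ has positive probability at almost every ability, so $a_{r'}^\top MK_{r'}M^\top y$ is the zero polynomial. As before, $M$ is diagonal, which proves the first assertion. Substitution then gives $\tilde h=M_{11}M_{22}(r-r')Rx$, so $(r-r')RW=0$ almost surely. The same argument applies with the two models exchanged. ∎

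### 2.2 Indistinguishable Guessing Mechanisms

We next construct different locations with identical response laws. Let $T_k$ be the Chebyshev polynomial of degree $k$. The map $\omega(w)=(2-s-2w)/s$ sends $[1-s,1]$ onto $[-1,1]$, and
$$T_k(\omega(0))=\tfrac12(\rho^{-k}+\rho^k),\qquad \rho=\frac{1-\sqrt{1-s}}{1+\sqrt{1-s}}.\tag{2.5}$$

**Theorem 2.3.** *There is $c=c(B)>0$ with the following property. For every $J\ge15$, $\mathbf b\in[-B,B]^J$, and $0\le\delta\le c\,\epsilon\rho^J/\log J$, there are $G^+,G^-\in\mathcal G(\epsilon,s)$ such that*
$$p_{\mathbf b-\delta\mathbf 1,G^+,r}=p_{\mathbf b+\delta\mathbf 1,G^-,r}\quad\text{for all } r.$$

*Proof.* Equivalently, we keep $\mathbf b$ fixed and give ability the densities $f_\pm=f(\cdot\mp\delta)$. Put $\underline f=\min(f_+,f_-)$. Let $\mathcal V$ be the space of functions $g=h(x)/\Pi(x)$, where $h$ is a polynomial of degree at most $J$. It contains every product $\prod_{j\in S}z_j$.

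*Step 1: functions in $\mathcal V$ cannot concentrate far in the tails.* We claim that
$$\int|g|\underline f\,d\theta\ge e^{-C\log^2J}\|g\|_\infty.\tag{2.6}$$
We use a classical Bernstein-type argument (cf. Borwein & Erdélyi, 1995). Normalize $\|g\|_\infty=1$. Replacing $(x,\tau_j)$ by $(1/x,1/\tau_j)$ if necessary, assume that the supremum is attained at some $x\in[0,1]$.

Let $F(w)=h(w^2)/\Pi(w^2)$. The function
$$F(w)\prod_j\frac{w-i\sqrt{\tau_j}}{w+i\sqrt{\tau_j}}$$
is bounded and analytic in the upper half-plane, so its modulus there is at most one. By this bound and its conjugate,
$$|F(w)|\le\prod_j\frac{\sqrt{\tau_j}+|\operatorname{Im}w|}{\sqrt{\tau_j}-|\operatorname{Im}w|}\le2\qquad\text{for }|\operatorname{Im}w|\le c/J.$$
Cauchy's estimate gives $|F'|\le CJ$ on the real line. Hence $|F|\ge1/2$ on a subinterval of $[c/J,2]$ of length $c/J$. In terms of $\theta=2D^{-1}\log w$, this interval has length at least $c/J$ and lies in $|\theta|\le C\log J$. This proves (2.6).

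*Step 2: a bounded substitute for the shift.* Let $L=C_1\log J$ with $C_1$ large, and take $c$ small enough that $\delta L\le1$. On $|\theta|\le L$,
$$|f_+-f_-|=(e^{2\delta|\theta|}-1)\underline f\le C\delta L\underline f.$$
Outside this interval, $|f_+-f_-|$ has integral at most $4\delta f(L-1)$. By (2.6), for a sufficiently large $C_1$,
$$\Big|\int g(f_+-f_-)\Big|\le C\delta\log J\int|g|\underline f\qquad(g\in\mathcal V).$$
The Hahn–Banach theorem in $L^1(\underline f\,d\theta)$ provides a function $\phi$ with $\|\phi\|_\infty\le C\delta\log J$ and
$$\int g\phi\underline f=\int g(f_+-f_-)\qquad(g\in\mathcal V).\tag{2.7}$$

*Step 3: moment matching.* Let $w_0,\dots,w_J\in[1-s,1]$ be the points at which $T_J\circ\omega=\pm1$. Let $\nu$ be the signed measure whose weight at $w_i$ is the $i$th Lagrange basis polynomial evaluated at zero. Then
$$\int d\nu=1,\qquad\int w^kd\nu=0\quad(1\le k\le J).$$
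For $s<1$ the weights alternate in sign, and for $s=1$ the measure is a unit mass at zero. In either case, its total variation is $T_J(\omega(0))\le\rho^{-J}$.

Write $(\phi\underline f\,d\theta)\otimes\nu=\sigma^+-\sigma^-$ for the Jordan decomposition, and let $m^\pm$ be the $\theta$-densities of $\sigma^\pm$. Then $m^+-m^-=\phi\underline f$ and
$$m^\pm\le C\delta(\log J)\rho^{-J}\underline f\le\epsilon f_\pm.$$
With $\Delta_1$ denoting the unit mass at $W=1$, define laws of $(\theta,W)$ by
$$G^\pm=\sigma^\pm+\big((f_\pm-m^\pm)\,d\theta\big)\otimes\Delta_1.$$
They have the required ability densities, prevalence, and severity. For $1\le k\le J$ and $g\in\mathcal V$, (2.7) gives
$$\int W^kg\,d(G^+-G^-)=\int g\,(f_+-f_--\phi\underline f)\,d\theta=0.$$
By (1.1), the response laws coincide. ∎

### 2.3 Exact Order of the Unavoidable Bias

Let $\mathcal D_J(\epsilon,s)$ be the supremum of $\max_j|b_j-b'_j|$ over all pairs with $p_{\mathbf b,G,r}=p_{\mathbf b',G',r'}$, where $\mathbf b,\mathbf b'\in\mathcal B_J$, $G,G'\in\mathcal G(\epsilon,s)$, and $r,r'\in(0,1)$.

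By Lemma 2.2, such pairs differ by a shift. Every estimator therefore has worst-case RMSE at least $\mathcal D_J/2$, at every sample size. Conversely, consider a minimum-distance fit to the response frequencies, with $(\mathbf b,r)$ restricted to a compact subset of $\mathcal B_J\times(0,1)$ containing the truth. Because $\mathcal G(\epsilon,s)$ is weakly compact, its limit points as $I\to\infty$ are almost surely within $\mathcal D_J$ of the true difficulties. In this sense, $\mathcal D_J$ is the optimal worst-case asymptotic bias, up to a factor of two.

**Theorem 2.4.** *For $J\ge15$, $0<\epsilon\le1/2$, and $0<s\le1$,*
$$c\,\frac{\epsilon\rho^J}{\log J}\le\mathcal D_J(\epsilon,s)\le C\,\frac{\epsilon\rho^J}{\log J},$$
*where $c,C$ depend only on $B$ and $s$. The lower bound also holds when $r$ is known.*

The upper bound uses a function that emphasizes abilities of order $\log J$.

**Lemma 2.5.** *Let $g=x^{-a}\prod_{j=1}^mP_j$, where $a\in\{0,1\}$ and the difficulties lie in $[-2B,2B]$. Put $\Lambda(t)=\int g(\theta+t)f(\theta)\,d\theta$. For $m\ge m_0(B)$ and $|t|\le2B$, we have $(\log\Lambda)'(t)\ge c(B)\log m$.*

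*Proof.* Take expectations under the density proportional to $g(\theta+t)f(\theta)$. Differentiation and integration by parts give
$$\mu:=(\log\Lambda)'(t)=\mathbb E\theta=D\Big(\sum_j\mathbb EQ_j(\theta+t)-a\Big).$$
Since $g(\theta+t)e^{D\theta}$ is increasing, this density stochastically dominates $\mathcal N(-D,1)$. Hence $\mathbb E\theta_+\le\mu+D+1$, where $\theta_+=\max(\theta,0)$. Also, $Q_j(\theta+t)\ge\frac12e^{-D(\theta_++4B)}$. Jensen's inequality yields $\mu+D\ge cm\,e^{-D\mu}$, and the claim follows. ∎

*Proof of Theorem 2.4.* The lower bound is Theorem 2.3 for the equally spaced design.

For the upper bound, Lemma 2.2 allows us to assume $\mathbf b'=\mathbf b-\delta\mathbf 1$, with $0\le\delta\le2B$. Let $g=x^{J-1}/\Pi=x^{-1}\prod_jP_j$. We first show that
$$\mathbb E_G[W^kg(\theta)]=\mathbb E_{G'}[W^kg(\theta+\delta)]\qquad(1\le k\le J-1).\tag{2.8}$$

For a set $A$ of $n$ items, let $\mathcal U(A,k)$ be the span of the polynomials $\Pi_A\prod_{j\in S}z_j$ with $S\subset A$ and $|S|=k$. We claim that, for $1\le k\le n-1$, it contains $xh(x)$ whenever $\deg h\le n-2$. The case $n=2$ is (1.2). For $n\ge3$,
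$$\mathcal U(A,k)\supset\begin{cases}(x+\tau_j)\,\mathcal U(A\setminus\{j\},k),&k\le n-2,\\ ((1-r)x-r\tau_j)\,\mathcal U(A\setminus\{j\},k-1),&k=n-1.\end{cases}$$
Two different items $j$ give linearly independent linear factors, so the claim follows by induction.

Thus $g$ is a linear combination of $k$-fold products of the $z_j$. By (1.1), this proves (2.8) when $r=r'$. For $k=1$, letting $x\to0$ shows that the coefficients sum to zero. The corresponding statistic is then a contrast of the $u_j$, whose conditional mean is $Wg$ for every success probability. If $r\ne r'$, Lemma 2.2 gives $W^k=W$ under both mechanisms, so (2.8) again holds.

Now put
$$\pi(w)=(1-w)\,\frac{T_{J-2}(\omega(w))}{T_{J-2}(\omega(0))}.$$
Then $\pi(0)=1$, $\pi(1)=0$, and $|\pi|\le\kappa:=\min(1,2\rho^{J-2})$ on $[1-s,1]$. The polynomial $1-\pi$ has degree at most $J-1$ and no constant term. By (2.8) and the prevalence bound,
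$$(1-\epsilon\kappa)\Lambda(\delta)\le\mathbb E_{G'}[(1-\pi(W))g(\theta+\delta)]=\mathbb E_G[(1-\pi(W))g(\theta)]\le(1+\epsilon\kappa)\Lambda(0).$$
For $J\ge m_0$, Lemma 2.5 gives $c\,\delta\log J\le3\epsilon\kappa$, as required. For the finitely many smaller $J$, the inequality $|\mathbb Eu_1-\int P_1f|\le\epsilon$ gives $\delta\le C\epsilon$, which suffices. ∎

## 3 Properties of Bias-Corrected Estimators

Throughout this section, $r$ is known, $J\ge J_0$, and $I\ge(\log J)^2$. We write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

### 3.1 Construction

Split the respondents into three nearly equal parts, and put $n=\lfloor J/8\rfloor$.

**Step 1: ordering.** Relabel the items by decreasing proportion correct in the first part. Call items $n,2n,\dots,6n$ the anchors.

**Step 2: differences.** For each $j$, consider the anchors together with item $j$. Choose difficulties $\mathbf b'$ in $[-B,B]$ and $G'\in\mathcal G_0$ whose first and second moments are closest, in maximum norm, to those observed in the second part. A minimizer exists by weak compactness. Set $\hat d_j=b'_j-b'_n$.

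**Step 3: location.** In this step, write $\vartheta=\theta-b_n$, $x=e^{D\vartheta}$, and $\hat\tau_j=e^{D\hat d_j}$. Define $\hat z_j$ and $\hat\Pi_S$ from these quantities.

For $k\le n$, let $S_k=\{k,k+n,k+2n\}$ and $a_k=r^2(1-r)^{-2}\prod_{j\in S_k}\hat\tau_j$. Each of the three cubics $\hat\Pi_{S_k}\hat z_j\hat z_l$, for pairs $\{j,l\}\subset S_k$, has constant term $a_k$ times its coefficient of $x^3$. If the three $\hat\tau_j$ are distinct, these cubics form a basis of all polynomials of degree at most three with this property. Indeed, at the zero of $\hat z_m$, only the cubic omitting $m$ is nonzero.

With $x_0=e^{D(B+1)}$, define
$$\kappa_k=\frac{(x+x_0)^2(x+a_k/x_0^2)}{\hat\Pi_{S_k}},\qquad \chi=\frac{x_0x}{(x+x_0)^2}.$$
Both $\kappa_k$ and $\chi\kappa_k$ are therefore linear combinations of the $\hat z_j\hat z_l$. Replacing $\hat z_j\hat z_l$ by $v_jv_l$ in these combinations defines statistics $H_k$ and $A_k$, respectively.

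For a tuning constant $\lambda>0$, let
$$Y=\lambda\sum_{k=1}^nA_kZ_{k-1},\qquad Z_k=\prod_{l\le k}(1-\lambda H_l).$$
This is the usual geometric-series estimator of a ratio. The common factor $W^2$ in the means of $A_k$ and $H_k$ cancels in that ratio. Finally, define
$$\Gamma(t)=\int\chi\Big(1-\prod_{k\le n}(1-\lambda\kappa_k)\Big)f(\vartheta+t)\,d\vartheta.$$
Let $\hat t\in[-B,B]$ minimize $|\Gamma(t)-\bar Y|$, where $\bar Y$ is the average over the third part. If some triple has tied $\hat\tau_j$, take $\hat t=0$. The estimator is $\hat b_j=\hat d_j+\hat t$.

### 3.2 Finite-Sample Properties

**Theorem 3.1.** *Let $r$ be known, $J\ge J_0$, $I\ge(\log J)^2$, $\mathbf b\in\mathcal B_J$, and $G\in\mathcal G_0$. Suppose that either (i) $\lambda=J^{-1/2}$, or (ii) $R\le s<1$ almost surely and $\lambda$ is a sufficiently small constant. Then*
$$\max_j\|\hat b_j-b_j\|_2\le C\Big(I^{-1/2}+\mathbb E\big[\mathbf 1\{R>0\}e^{-c\lambda JW^2}\big]\Big).$$

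*Proof.* Let $\zeta>0$ be a small constant. Suppose that all first-part proportions are within $\zeta$ of their means. By (2.2), the item labeled $k$ then has difficulty within $\eta/4$ of the $k$th smallest difficulty. By the definition of $\mathcal B_J$, labels differing by at least $n$ have difficulties at least $\eta/2$ apart.

Each item is consequently at distance at least $\eta/4$ from five anchors. Apply Lemma 2.1 to the six anchors, and to item $j$ with these five. It bounds $e_j=|\hat d_j-(b_j-b_n)|$ by $C$ times the largest sampling error among at most 28 moments. Conditionally on such a first part,
$$\|e_j\|_2\le CI^{-1/2}.\tag{3.1}$$
By Hoeffding's inequality, the first part has this property and $\max_je_j\le\zeta$, except with probability $CJe^{-cI}\le C/I$. All estimators are bounded, so the exceptional event contributes $O(I^{-1/2})$. We work on its complement and condition on the first two parts.

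*Mean.* Separation within triples makes $A_k$ and $H_k$ uniformly bounded. Also, $c\le\kappa_k\le C$. Put $\bar e_k=\sum_{j\in S_k}e_j$. By (1.1), uniformly in $\vartheta$,
$$\mathbb E[H_k\mid\vartheta,W]=W^2(\kappa_k+O(\bar e_k)),\qquad \mathbb E[A_k\mid\vartheta,W]=W^2(\chi\kappa_k+O(\bar e_k)).$$
Different triples are conditionally independent. Telescoping therefore gives
$$\mathbb E[Y\mid\vartheta,W]=\chi\Big(1-\prod_{k\le n}(1-\lambda W^2\kappa_k)\Big)+O\Big(\sum_kw_k\bar e_k\Big),$$
where $w_k=\lambda W^2e^{-c\lambda W^2(k-1)}$ and $\sum_kw_k\le C$. The displayed product and its value at $W=1$ both lie in $[0,e^{-c\lambda nW^2}]$. Hence
$$|\mathbb EY-\Gamma(b_n)|\le C\sum_k(\mathbb Ew_k)\bar e_k+\mathbb E\big[\mathbf 1\{R>0\}e^{-c\lambda nW^2}\big].$$
By (3.1) and Minkowski's inequality, the first term has norm $O(I^{-1/2})$.

*Variance.* Under either choice of $\lambda$,
$$\mathbb E[Z_k^2\mid\vartheta,W]\le\exp\{k(C\lambda^2-2c\lambda W^2)\}\le Ce^{-c\lambda W^2k}.$$
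Decompose each $A_k$ into its conditional mean and a centered part. The centered parts give orthogonal terms in $Y$, with total conditional second moment at most $C\min(\lambda^2n,\lambda/W^2)\le C$. The means contribute conditional norm at most $C\lambda W^2\sum_ke^{-c\lambda W^2(k-1)/2}\le C$. Thus $\operatorname{Var}\bar Y\le C/I$.

*Inversion.* The function $\chi$ is symmetric about $\vartheta=B+1$ and strictly decreasing to its right. Consequently, $\Gamma_0(t)=\int\chi f(\vartheta+t)\,d\vartheta$ satisfies $\Gamma_0'\le-c$ on $[-B,B]$. Moreover, $|\Gamma'-\Gamma_0'|\le e^{-c\lambda n}\int|f'|$. For large $J$, it follows that $|\hat t-b_n|\le C|\bar Y-\Gamma(b_n)|$. Combining the bounds proves the theorem. ∎

Case (i) covers both mechanisms in Scenario 2 of Itaya and Hayashi, although their guessing rates approach one at low ability. Both satisfy $W\ge ce^{-C|\theta|}$. Splitting the expectation at $|\theta|=c\log J$ gives the error bound $C(I^{-1/2}+e^{-c\log^2J})$.

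### 3.3 Minimax Risk

Define
$$\mathcal R=\inf_{\hat{\mathbf b}}\ \sup_{\mathbf b\in\mathcal B_J,\,G\in\mathcal G(\epsilon,s)}\Big(\frac1J\sum_j\mathbb E(\hat b_j-b_j)^2\Big)^{1/2}.$$

**Theorem 3.2.** *Let $r$ be known, $J\ge J_0$, $I\ge(\log J)^2$, and $0<\epsilon\le1/2$. If $s<1$, then*
$$c\Big(\frac1{\sqrt I}+\frac{\epsilon\rho^J}{\log J}\Big)\le\mathcal R\le C\Big(\frac1{\sqrt I}+\epsilon e^{-cJ}\Big).$$
*If $s=1$, then*
$$\mathcal R\asymp\frac1{\sqrt I}+\frac{\epsilon}{\log J}+\frac{\epsilon}{\sqrt{\log(e+I\epsilon^2)}}.$$

*Proof.* Put $\ell=\log(e+I\epsilon^2)$.

*Lower bounds.* We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2): if two laws have squared Hellinger distance at most $c/I$, with $c$ sufficiently small, the risk is at least a constant times their parameter distance.

Take the equally spaced design and the ability densities $f_\pm=f(\cdot\mp\delta)$. Without guessing, $\delta=cI^{-1/2}$ gives the first term. Theorem 2.3 gives the second.

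For the third term, let $s=1$, $L=2\sqrt\ell$, and $\delta=c\epsilon/L$. A respondent with $|\theta|\le L$ takes $R=1$ with probability $1-\underline f/f_\pm\le\epsilon$. All other respondents take $R=0$. The total mass of guessers is the same in both models, and their responses do not depend on ability. The ability subdensities of non-guessers agree on $[-L,L]$. The squared Hellinger distance is therefore at most
$$\int_{|\theta|>L}(\sqrt{f_+}-\sqrt{f_-})^2\le\delta^2\int_{|\theta|>L}\theta^2e^{|\theta|}f\le C\delta^2e^{-\ell}\le Cc^2/I.$$

*Upper bounds.* For $s<1$, apply Theorem 3.1(ii). For $s=1$, keep Steps 1 and 2 and the good event in the proof of that theorem. Let $\hat\pi$ be the proportion of the third part answering items $1,\dots,m$ all correctly, where $m_0\le m\le J$. Put $\pi=\mathbb E\hat\pi$ and $\pi_0=\int\prod_{j\le m}P_j\,f$.

A guesser succeeds on item $j$ with probability at most $\max(P_j,r)$. Either every $P_j$ is at least $r$, or all these maxima are at most $1-c$. Thus
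$$(1-\epsilon)\pi_0\le\pi\le\pi_0+\epsilon e^{-cm}.$$
Integrating over $\theta\ge B+D^{-1}\log m$ shows that $\pi_0\ge e^{-C\log^2m}$. Hence $|\log(\pi/\pi_0)|\le C\epsilon$.

Let $\Lambda$ be as in Lemma 2.5, with $a=0$ and difficulties $\hat d_1,\dots,\hat d_m$. Then $|\log\Lambda(-b_n)-\log\pi_0|\le D\sum_{j\le m}e_j$. Choose $\hat t\in[-B,B]$ to minimize $|\Lambda(-t)-\hat\pi|$, and set $\hat b_j=\hat d_j+\hat t$.

When $|\hat\pi/\pi-1|\le1/2$, apply Lemma 2.5. Otherwise, use $|\hat t-b_n|\le2B$. In both cases,
$$|\hat t-b_n|\le C\Big(\frac{\epsilon}{\log m}+\sum_{j\le m}e_j+|\hat\pi/\pi-1|\Big).$$
The risk is therefore at most $C\epsilon/\log m+Ce^{C_2\log^2m}I^{-1/2}$ for a constant $C_2$. Take the largest $m\le J$ with $C_2\log^2m\le\ell/4$, increasing it to $m_0$ if necessary. Then $\log m\ge c\min(\log J,\sqrt\ell)$, and
$$e^{C_2\log^2m}I^{-1/2}\le Ce^{\ell/2}(I\ell)^{-1/2}\le C(I^{-1/2}+\epsilon/\sqrt\ell).\qquad∎$$

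Thus, for fixed $\epsilon$ and $s<1$, a test length of order $\log I$ is necessary and sufficient for the rate $I^{-1/2}$. Allowing respondents to guess on every item makes the rate logarithmic, however long the test is.

## 4 Comparison with Divergence-Based Estimators

Let $q_\theta(\mathbf u)$ be the 1PLM likelihood and $\xi_j=D(P_j-u_j)$. For a hyperparameter $\alpha\in[0,1]$, the estimating functions (3.1) and (3.2) of Itaya and Hayashi can be written as
$$\psi_{\rm DPD}=-\mathbb E[q_\theta^\alpha\xi\mid\mathbf u]+\mathbb E[q_\theta^\alpha\xi],\qquad 
\psi_\gamma=-\mathbb E[q_\theta^\alpha\xi\mid\mathbf u]\,\mathbb E[q_\theta^\alpha]+\mathbb E[q_\theta^\alpha\mid\mathbf u]\,\mathbb E[q_\theta^\alpha\xi].$$
These expectations refer to the 1PLM at the candidate parameter. The value $\alpha=0$ gives MMLE. Their estimators target a root $\mathbf b^*$ of $\mathbb E_p\psi=\mathbf 0$, where $p$ is the true response law.

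**Theorem 4.1.** *Let $\mathbf b$ be equally spaced on $[-2,2]$. There is a constant $L$ with the following property. Suppose that respondents with $\theta>L$ have $R=s$ with probability $\epsilon$, and all others have $R=0$. Then, for $J\ge J_0$ and every $\alpha\in[0,1]$, every root for either divergence satisfies*
$$\frac1J\sum_j|b_j^*-b_j|\ge\frac{c\epsilon}J.$$
*The constants do not depend on $\alpha$.*

*Proof.* Define
$$w=\mathbb E[q_\theta^\alpha\mid\mathbf u],\qquad\varphi=\mathbb E[\theta q_\theta^\alpha\mid\mathbf u],\qquad\bar\varphi=\mathbb E[|\theta|q_\theta^\alpha\mid\mathbf u],$$
and $a(\theta)=\prod_j(P_j^{1+\alpha}+Q_j^{1+\alpha})$. Since $\sum_j\xi_j=-\partial_\theta\log q_\theta$, summing the equations and integrating by parts shows that, at $\mathbf b^*$,
$$\mathbb E_p\varphi=\kappa\int\theta af.\tag{4.1}$$
Here $\kappa=1$ for DPD, and $\kappa=\mathbb E_pw/\int af$ for $\gamma$-divergence.

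We evaluate these quantities at the true $\mathbf b$. There $a$ is even, so $\int\theta af=0$. Write $p=q+\epsilon(p_1-p_0)$, where $q$ is the law without guessing, and $p_0,p_1$ are the response subprobabilities of respondents with $\theta>L$ and $R=0,s$, respectively.

*Guessers.* For $L\ge2$, Hoeffding's inequality puts their proportion correct in a fixed interval $[c_1,1-c_1]$, except with probability $Ce^{-cJ}$. For such patterns, $\sup_\theta q_\theta\le e^{-c_0J}$. Their likelihood also decreases in $|\theta|$ outside a fixed interval, so the posterior mean of $|\theta|$ is at most some $L_0\ge1$. Neither $c_0$ nor $L_0$ depends on $L$. For arbitrary patterns, this posterior mean is at most $CJ$, because $|\partial_\theta\log q_\theta|\le DJ$. Consequently,
$$\max\Big(\int w\,dp_1,\int\bar\varphi\,dp_1\Big)\le L_0e^{-\alpha c_0J}\Pr(\theta>L)+Ce^{-cJ}.\tag{4.2}$$

Choose $L\ge20L_0$ so large that each $\mathrm{Bernoulli}(P_j(\theta))$ has entropy at most $c_0$ for $\theta>L$. Jensen's inequality gives $a(\theta)\ge e^{-\alpha c_0J}$ there. Put $L'=L+1/L$ and $N=\int_{L'}^\infty\theta af$. Since $f(L')\ge e^{-3/2}f(L)$ and $\Pr(\theta>L)\le f(L)/L$, the first term on the right of (4.2) is at most $N/4$.

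Moreover, $a\ge c$ for $\theta\ge2+D^{-1}\log J$. Thus $N$ and $\int af$ are at least $ce^{-C\log^2J}$, and exponentially small terms are negligible. Each factor of $a$ is nondecreasing in $|\theta-b_j|$, so $a\le a(L+5)$ on $[-L',L']$. Hence $\int|\theta|af\le CN$. Together with (4.2), these bounds give $\mathbb E_p\bar\varphi\le CN$ and $\kappa\le C$.

*Non-guessers.* Under the 1PLM, let $\theta'$ be a posterior draw that is independent of $\theta$ given $\mathbf u$. Then
$$\int\varphi\,dp_0=\mathbb E[\theta'q_{\theta'}^\alpha\mathbf 1\{\theta>L\}].$$
Both $(\theta,\mathbf u)$ and $(\theta',\mathbf u)$ follow the 1PLM. Hoeffding's inequality for the total score shows that the events $\{\theta\le L,\theta'>L'\}$ and $\{\theta>L,\theta'<0\}$ have probability at most $Ce^{-cJ}$. By Cauchy–Schwarz, $\int\varphi\,dp_0\ge N-Ce^{-cJ}$. Therefore $\mathbb E_p\varphi\le-\epsilon N/2$ for large $J$.

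Finally, let $\zeta=\sum_j|b_j^*-b_j|$, and assume $\zeta\le1$, since otherwise there is nothing to prove. Replacing $\mathbf b$ by $\mathbf b^*$ multiplies every $q_\theta(\mathbf u)$ by a factor in $[e^{-D\zeta},e^{D\zeta}]$. It therefore changes $\mathbb E_p\varphi$ and $\int\theta af$ by at most $C\zeta N$, and leaves $\kappa$ bounded. Equation (4.1) forces $\epsilon N/2\le C\zeta N$. ∎

## 5 Conclusion and Future Directions

This study determined the order of the guessing bias that no estimator can remove from the 1PLM. Under the assumptions of Section 1.1, this bias affects only the common location of the difficulties and has order $\epsilon\rho^J/\log J$. The severities 0.3 and 0.5 examined by Itaya and Hayashi correspond to $\rho\approx0.089$ and $\rho\approx0.172$. For any fixed severity below one, their estimators miss the optimum by a factor exponential in test length, even if the hyperparameter is chosen separately for each length.

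Several questions remain. For $s<1$, the exponential constants in the two finite-sample bounds do not match, although the population bound is sharp. We do not claim that the order $\epsilon/J$ in Theorem 4.1 is sharp. Our estimators are designed to establish rates, and we have not evaluated their constants or their performance in simulations. They require a known success probability $r$, whereas the divergence-based estimators do not. The location results also rely on normal ability.

Future research could seek finite-sample rates for unknown $r$, determine whether monotone guessing mechanisms permit a smaller bias, and extend the analysis to unequal discriminations and to guessing rates that vary across items.

## References

Bonhomme, S. (2012). Functional differencing. *Econometrica, 80*, 1337–1385.

Borwein, P., & Erdélyi, T. (1995). *Polynomials and polynomial inequalities*. Springer.

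Chernozhukov, V., Fernández-Val, I., Hahn, J., & Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica, 81*, 535–580.

Davezies, L., D'Haultfœuille, X., & Laage, L. (2021). *Identification and estimation of average marginal effects in fixed effects logit models*. arXiv:2105.00879.

Diakonikolas, I., Kane, D. M., & Pittas, T. (2026). *High-dimensional Gaussian mean estimation under realizable contamination*. arXiv:2603.16798.

Hong, M. R., & Cheng, Y. (2019). Robust maximum marginal likelihood (RMML) estimation for item response theory models. *Behavior Research Methods, 51*, 573–588.

Itaya, Y., & Hayashi, K. (2025). *Robust estimation of item parameters via divergence measures in item response theory*. arXiv:2502.10741.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., & Samworth, R. J. (2024). *Estimation beyond missing (completely) at random*. arXiv:2410.10704.

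Maris, G., & Bechger, T. (2009). On interpreting the model parameters for the three parameter logistic model. *Measurement, 7*, 75–88.

Rasch, G. (1960). *Probabilistic models for some intelligence and attainment tests*. Danish Institute for Educational Research.

San Martín, E., del Pino, G., & De Boeck, P. (2006). IRT models for ability-based guessing. *Applied Psychological Measurement, 30*, 183–203.

San Martín, E., Rolin, J.-M., & Castro, L. M. (2013). Identification of the 1PL model with guessing parameter: Parametric and semi-parametric results. *Psychometrika, 78*, 341–379.

Strandmark, N. L., & Linn, R. L. (1987). A generalized logistic item response model parameterizing test score inappropriateness. *Applied Psychological Measurement, 11*, 355–370.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Verchand, K. A., Pensia, A., Haque, S., & Kuditipudi, R. (2026). *High-dimensional estimation with missing data: Statistical and computational limits*. arXiv:2603.16712.

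Welz, M. (2024, revised 2026). *Robust estimation and inference with categorical data*. arXiv:2403.11954.

Wu, Y., & Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics, 47*, 857–883.
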